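\documentclass{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\SN}{\mathcal S_N}
\newcommand{\area}{\operatorname{area}}
\newcommand{\artanh}{\operatorname{artanh}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{openqs}{Open Questions}

\title[Disk Bounds for Pseudospectra and the Dimension]{The Sharp Dependence on Dimension of Disk Bounds for Pseudospectra at a Semisimple Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\lambda$ be a semisimple eigenvalue of $A\in\C^{N\times N}$ with condition number $\kappa$. As $\epsilon\to0$, the component of the $\epsilon$-pseudospectrum around $\lambda$ is asymptotically a disk of radius $\kappa\epsilon$. We study how far it can be from this disk when $\epsilon=s\delta$, where $0<s<1$ is fixed and $\delta$ is a level at which the component contains no other eigenvalue. As $N\to\infty$, the best inner and outer radii, in units of $\kappa\epsilon$, tend to $(1\pm s)^{-2}$ at the exact rate $(\log N)/N$, and we compute both coefficients. The inner bound extends to $s=1$. It follows that, among $N\times N$ matrices with distinct eigenvalues, the supremum of the ratio of the distance to defectivity to its first-order estimate is $4-(2+o(1))(\log N)/N$. At a defective eigenvalue the corresponding inner and outer bounds both fail, even in fixed dimension.
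\end{abstract}

\maketitle

\section{Introduction}

Pseudospectra record how far the eigenvalues of a matrix can move under perturbations of a given size; the standard reference is \cite{TE}. Gong, Meyerson, Meza, Stoiciu and Ward \cite{GMMSW} proved that, for a fixed matrix and $\epsilon\to0$, each component of the $\epsilon$-pseudospectrum is asymptotically a disk. For $2\times2$ matrices they also computed the least and greatest distances, $r_{\min}$ and $r_{\max}$, from an eigenvalue to the boundary of its component, for all $\epsilon$ until the components merge.

Here we find how much of this control survives for $N\times N$ matrices. Suppose that $\lambda$ is semisimple with condition number $\kappa$, that its component of the $\delta$-pseudospectrum contains no other eigenvalue, and that $\epsilon=s\delta$. Taking the worst case in dimension $N$, we prove that for fixed $s$ and $N\to\infty$,
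\begin{align*}
\inf\frac{r_{\min}}{\kappa\epsilon}&=\frac1{(1+s)^2}\left(1+\Big(\frac8{\pi^2}\arctan^2\!\sqrt s+o(1)\Big)\frac{\log N}N\right),&&0<s\le1,\\
\sup\frac{r_{\max}}{\kappa\epsilon}&=\frac1{(1-s)^2}\left(1-\Big(\frac8{\pi^2}\artanh^2\!\sqrt s+o(1)\Big)\frac{\log N}N\right),&&0<s<1.
\end{align*}
The leading factors come directly from Koebe's growth theorem. Our contribution is the dependence on $N$. It requires a quantitative form of Koebe's theorem for inverse branches of rational functions of degree $N$, and examples that match it.

Section \ref{sec:pseudo} fixes notation and recalls earlier results. In Section \ref{sec:main} we state the main result (Theorem \ref{thm:main}) and pass from matrices to univalent functions. The bounds are proved in Section \ref{sec:bounds}, and the examples are built in Section \ref{sec:examples}. Section \ref{sec:cases} treats the distance to defectivity, the reduced resolvent, finite rank operators, and the failure of the bounds at Jordan blocks.

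\section{Pseudospectra and Disks}\label{sec:pseudo}

\subsection{Definitions}

Norms are Euclidean, $B(\lambda,r)$ is the open disk with center $\lambda$ and radius $r$, and $\D=B(0,1)$. For $A\in\C^{N\times N}$ put
\[\sigma_\epsilon(A)=\{z\in\C:\|(z-A)^{-1}\|>1/\epsilon\},\]
where the norm is infinite at eigenvalues. As in \cite{GMMSW}, the component containing an eigenvalue $\lambda$ is written $\sigma_\epsilon(A)\restriction_\lambda$. The least and greatest distances from $\lambda$ to its boundary are $r_{\min}(\epsilon)$ and $r_{\max}(\epsilon)$. These are the best radii in
\[B(\lambda,r_{\min}(\epsilon))\subseteq\sigma_\epsilon(A)\restriction_\lambda\ \subseteq B(\lambda,r_{\max}(\epsilon)).\]

Let $n$ be the size of the largest Jordan block of $\lambda$, and let
\[C=\lim_{z\to\lambda}|z-\lambda|^n\|(z-A)^{-1}\|.\]
The eigenvalue is \emph{semisimple} if $n=1$ and \emph{defective} otherwise. In the semisimple case $C$ is the norm of the spectral projection $P$. It is then called the \emph{condition number} of $\lambda$ and denoted by $\kappa$.

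\begin{defn}
The eigenvalue $\lambda$ is \emph{isolated at level $\delta$} if $\sigma_\delta(A)\restriction_\lambda$ contains no other eigenvalue of $A$.
\end{defn}

\subsection{Earlier Disk Bounds}

Our starting point is the following asymptotic result. For related work on the growth of pseudospectra, including that of Karow, see \cite{BLO}.

\begin{thm}[{\cite[Theorem 4.2]{GMMSW}}]\label{thm:disks}
For fixed $A$ and $\lambda$, both $r_{\min}(\epsilon)$ and $r_{\max}(\epsilon)$ equal $(1+o(1))(C\epsilon)^{1/n}$ as $\epsilon\to0$.
\end{thm}

The standard non-asymptotic bounds lose powers of $N$. Suppose that $A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_N$ with condition numbers $\kappa_j$. By the Bauer--Fike theorem \cite{BF}, the disks $B(\lambda_j,N\kappa_j\epsilon)$ cover $\sigma_\epsilon(A)$. In the other direction, Jain, Sah and Sawhney \cite[proof of Lemma 2.3]{JSS} obtain inner disks of radius $\kappa_j\epsilon/2$ around the worst conditioned eigenvalues, when $\epsilon$ is at most the least eigenvalue gap divided by $2N(\sum\kappa_j^2)^{1/2}$.

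The range of levels at which all eigenvalues are isolated has an independent meaning.

\begin{thm}[Alam--Bora \cite{AB}]\label{thm:AB}
If $A\in\C^{N\times N}$ has $N$ distinct eigenvalues, its distance $d(A)$ to the set of defective matrices is the supremum of those $\delta$ for which $\sigma_\delta(A)$ has $N$ components.
\end{thm}

\subsection{Univalent Functions}

\begin{thm}[Koebe; see {\cite[Chapter 2]{Duren}}]\label{thm:koebe}
If $\phi:\D\to\C$ is univalent, $\phi(0)=0$ and $\phi'(0)=1$, then for $0<|t|=s<1$,
\[\frac s{(1+s)^2}\le|\phi(t)|\le\frac s{(1-s)^2},\qquad\left|\frac{t\phi'(t)}{\phi(t)}\right|\ge\frac{1-s}{1+s}.\]
\end{thm}

We write $k(t)=t/(1+t)^2$ for the extremal function.

\begin{defn}
The class $\SN$ consists of the functions $\phi$ as in Theorem \ref{thm:koebe} for which $g(\phi(t))=t$ for some rational function $g$ of degree at most $N$.
\end{defn}

The idea of applying Koebe's theorems to inverse branches of polynomials is taken from Smale \cite{Smale}. For his mean value inequality, degree-dependent improvements were given in \cite{BMN,Crane}. The recent preprints \cite{Goel,JN} show that several of his constants cannot be lowered uniformly in the degree. These works concern polynomials and their critical values. We know of no earlier determination of the rate at which the extremal values over $\SN$ approach Koebe's.

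\section{The Best Disks in Dimension $N$}\label{sec:main}

Consider all triples $(A,\lambda,\delta)$ in which $A\in\C^{N\times N}$ and $\lambda$ is a semisimple eigenvalue isolated at level $\delta$. Taking the infimum and supremum over these triples, define
\[m_N(s)=\inf\frac{r_{\min}(s\delta)}{\kappa s\delta},\qquad M_N(s)=\sup\frac{r_{\max}(s\delta)}{\kappa s\delta}.\]
Set also
\[\alpha(s)=\frac8{\pi^2}\big(\arctan\sqrt s\big)^2,\qquad\beta(s)=\frac8{\pi^2}\big(\artanh\sqrt s\big)^2.\]

\begin{thm}\label{thm:main}
For fixed $s$, as $N\to\infty$,
\begin{align}
m_N(s)&=\frac1{(1+s)^2}\left(1+(\alpha(s)+o(1))\frac{\log N}N\right),&&0<s\le1,\label{eq:inner}\\
M_N(s)&=\frac1{(1-s)^2}\left(1-(\beta(s)+o(1))\frac{\log N}N\right),&&0<s<1.\label{eq:outer}
\end{align}
In particular, $m_N(1)=\frac14+(\frac18+o(1))\frac{\log N}N$. The same formulas hold if one admits only real matrices with $N$ distinct real eigenvalues, all isolated at level $\delta$.
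\end{thm}

The first step is to describe a component in terms of $\SN$.

\begin{prop}\label{prop:union}
Let $\lambda$ be semisimple and isolated at level $\delta$. To each pair of unit vectors $x,y$ with $y^*Px\ne0$ there corresponds $\phi_{x,y}\in\SN$ such that, for $0<s\le1$,
\[\sigma_{s\delta}(A)\restriction_\lambda\ =\bigcup_{x,y}\big(\lambda+\delta\,(y^*Px)\,\phi_{x,y}(s\D)\big).\]
\end{prop}

\begin{proof}
Let $\Omega=\sigma_\delta(A)\restriction_\lambda$. For unit vectors $x,y$, the function $f(z)=\delta y^*(z-A)^{-1}x$ is rational of degree at most $N$, and $|f|\le1$ on $\partial\Omega$. Its only possible pole in $\Omega$ is a simple pole at $\lambda$, with residue $c=\delta y^*Px$. If $c=0$, then $|f|\le1$ in $\Omega$ by the maximum principle.

If $c\ne0$, then $1/f$ is a proper holomorphic map from $\{z\in\Omega:|f(z)|>1\}$ to $\D$. It has exactly one zero, which is simple, so it is a bijection. Its inverse has the form $\lambda+c\,\phi_{x,y}$ with $\phi_{x,y}\in\SN$.

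A point of $\Omega$ lies in $\sigma_{s\delta}(A)$ exactly when $|f|>1/s$ there for some $x,y$. The stated union is therefore $\Omega\cap\sigma_{s\delta}(A)$. It is connected, since each of its members is connected and contains $\lambda$.
\end{proof}

Since $\sup|y^*Px|=\kappa$, we obtain
\begin{equation}\label{eq:reduce}
s\,m_N(s)\ge\inf_{\phi\in\SN}\operatorname{dist}\big(0,\partial\phi(s\D)\big),\qquad s\,M_N(s)\le\sup_{\phi\in\SN}\max_{|t|=s}|\phi(t)|.
\end{equation}

\section{Koebe's Theorem for Rational Functions of Degree $N$}\label{sec:bounds}

By \eqref{eq:reduce}, the next theorem gives ``$\ge$'' in \eqref{eq:inner} and ``$\le$'' in \eqref{eq:outer}.

\begin{thm}\label{thm:SN}
Fix $0<s<1$. As $N\to\infty$, uniformly for $\phi\in\SN$ and $|t|=s$,
\begin{align*}
|\phi(t)|&\ge\frac s{(1+s)^2}\left(1+(\alpha(s)-o(1))\frac{\log N}N\right),\\
|\phi(t)|&\le\frac s{(1-s)^2}\left(1-(\beta(s)-o(1))\frac{\log N}N\right).
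\end{align*}
Moreover, $\phi(\D)\supseteq B\big(0,\frac14+(\frac18-o(1))\frac{\log N}N\big)$.
\end{thm}

The inverse of the Koebe function jumps across a slit. If $\phi$ is nearly extremal, its rational inverse must reproduce this jump within a thin layer. We will bound the area of the layer from above by the deficit in Koebe's inequality, and from below in terms of the degree.

\subsection{An Area Identity}

This subsection is the classical area method for the square-root transform \cite{Duren}, with the remainder terms kept.

Since $\SN$ is invariant under $\phi\mapsto e^{-i\theta}\phi(e^{i\theta}\,\cdot)$, it suffices to estimate $|\phi(s)|$. Let $\nu=1$ for the lower bound and $\nu=-1$ for the upper bound. Put
\[\rho=\sqrt s,\qquad\chi(w)=\frac{s-w^2}{1-sw^2},\qquad K(w)=\log\frac{1+\rho w}{1-\rho w}=\sum_{j\text{ odd}}\frac{2\rho^j}jw^j.\]
We work on the cylinder $\mathcal C=\C/2\pi i\mathbb Z$ with its Euclidean metric, and write $\D'=\D\setminus\{\pm\rho\}$. Define a map $\Lambda$ with values in $\mathcal C$ by
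\[e^{\Lambda(w)}=\frac{w-\rho}{w+\rho}\left(\frac{1+\rho w}{1-\rho w}\right)^{\nu}.\]

\begin{lem}\label{lem:slit}
The map $\Lambda$ takes $\D'$ conformally onto $\mathcal C\setminus\Gamma$, where $\Gamma$ is a straight segment of length
\[\ell=8\arctan\rho\quad(\nu=1),\qquad\ell=8\artanh\rho\quad(\nu=-1).\]
It is holomorphic across $\partial\D$, and its only critical values are the endpoints of $\Gamma$. At each point of $\Gamma$ other than the endpoints and the midpoint, $G_\infty=\chi\circ\Lambda^{-1}$ has two distinct one-sided limits, which depend continuously on the point.
\end{lem}

\begin{proof}
The rational function $e^\Lambda$ has degree two and is invariant under $w\mapsto w^*=-\nu/w$. Its fibers are therefore the pairs $\{w,w^*\}$. So it maps $\D$ bijectively onto the complement of the image of $\partial\D$, and its critical points are given by $w^2=-\nu$.

On $\partial\D$ we have $\Lambda=\nu K-\overline K$, which is $2i\Im K$ or $-2\Re K$. Hence $\Gamma=\Lambda(\partial\D)$ is a segment. Its endpoints are the critical values, $\pm4i\arctan\rho$ or $\pm4\artanh\rho$.

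An interior point of $\Gamma$ has two preimages $w,w^*\in\partial\D$. They correspond to opposite sides of $\Gamma$, because $\Lambda$ is injective in $\D'$. The one-sided limits $\chi(w)$ and $\chi(w^*)$ agree only if $w^4=1$, and these four points are mapped to the endpoints and the midpoint.
\end{proof}

Now let $\phi\in\SN$, with rational left inverse $g$. The square-root transform
\[\psi(w)=\sqrt{1-\phi(\chi(w))/\phi(s)},\qquad\psi(\rho)=1,\]
is odd and univalent in $\D$. Thus $F=(\psi-1)/(\psi+1)$ is meromorphic and injective in $\D$, with a zero at $\rho$ and a pole at $-\rho$. Since $F(0)=-1$ and $F(-w)=1/F(w)$, we can write
\[F(w)=\frac{w-\rho}{w+\rho}\,e^{u(w)}\]
with $u$ odd and holomorphic in $\D$. Differentiating at $\rho$ gives
\begin{equation}\label{eq:urho}
e^{u(\rho)}=\rho\,\psi'(\rho)=\frac s{(1-s^2)\phi(s)}.
\end{equation}
Let $Z=\log F:\D'\to\mathcal C$, which is injective, and put
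\[v=u-\nu K,\qquad G(\zeta)=g\left(\frac{-4\phi(s)e^\zeta}{(1-e^\zeta)^2}\right).\]
Using $1-\psi^2=-4F/(1-F)^2$, we have
\begin{equation}\label{eq:data}
Z=\Lambda+v,\qquad v(0)=0,\qquad G\circ Z=\chi.
\end{equation}
The function $G$ is a nonconstant rational function of $e^\zeta$ of degree at most $2N$. Consequently $G'$ takes no value more than $4N$ times on $\mathcal C$. Define
\begin{equation}\label{eq:E}
E=\area\big(\mathcal C\setminus Z(\D')\big)+\iint_\D|v'|^2.
\end{equation}

\begin{lem}\label{lem:area}
We have $E=4\pi\nu\log\big((1+\nu s)^2|\phi(s)|/s\big)$.
\end{lem}

\begin{proof}
Let $u_j$ and $K_j$ be the Taylor coefficients of $u$ and $K$. For $\rho<r<1$, the complement of $F(r\D)$ in the sphere is a closed Jordan domain containing neither $0$ nor $\infty$. A branch of the logarithm maps it onto the region enclosed by the curve $u(w)-K(1/w)$, $|w|=r$, which runs clockwise. By Green's formula this region has area $\pi\sum j(K_j^2r^{-2j}-|u_j|^2r^{2j})$. Letting $r\to1$, we get
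\[E=\pi\sum j\big(K_j^2-|u_j|^2+|u_j-\nu K_j|^2\big)=2\pi\sum jK_j^2-2\pi\nu\Re\sum jK_ju_j.\]
Here $\sum jK_j^2=2\log\frac{1+s}{1-s}$ and $\sum jK_ju_j=2u(\rho)$. Now use \eqref{eq:urho}.
\end{proof}

\subsection{Thin Layers}

The next lemma is a length--area estimate, in the spirit of the condenser bound for Zolotarev's problem \cite{Gonchar}. We will apply it to the derivative $G'$, and this is where the logarithm comes from.

\begin{lem}\label{lem:layer}
Fix $T,c,\eta>0$ and a finite union $J$ of compact intervals of total length $|J|>0$. Let $R=\{x+iy:x\in J,\ |y|\le\eta\}$. Suppose that $H$ is meromorphic near $R$, takes no value more than $D$ times in $R$, and satisfies
\[|H(x\pm i\eta)|\le T,\qquad\int_{-\eta}^\eta|H(x+iy)|\,dy\ge2\eta T+c\qquad(x\in J).\]
Then, as $D\to\infty$, uniformly in $H$,
\[\area\{\zeta\in R:|H(\zeta)|>T\}\ge\left(\frac{2|J|^2}\pi-o(1)\right)\frac{\log D}D.\]
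\end{lem}

\begin{proof}
Call the area $a$. We may assume that $a\le|J|^2(\log D)/D$. Put $T_1=D/\log^2D$, and let $J'$ be the set of $x\in J$ for which $\max_y|H(x+iy)|\ge T_1$.

If $x\in J\setminus J'$, the integral hypothesis forces $\{y:|H(x+iy)|>T\}$ to have length at least $c/T_1$. Hence $|J\setminus J'|\le aT_1/c=O(1/\log D)$.

If $x\in J'$, then along the vertical segment through $x$ the function $\log|H|$ crosses the interval $(\log T,\log T_1)$ at least twice. With $U=\{\zeta\in R:T<|H(\zeta)|<T_1\}$, this gives
\[\iint_U|H'/H|\ge2|J'|\log(T_1/T).\]
On the other hand, the change of variables $\xi=H(\zeta)$ gives
\[\iint_U|H'/H|^2\le D\iint_{T<|\xi|<T_1}|\xi|^{-2}=2\pi D\log(T_1/T).\]
By the Cauchy--Schwarz inequality, $a\ge\area U\ge2|J'|^2\log(T_1/T)/(\pi D)$. Finally, $|J'|\to|J|$ and $\log(T_1/T)\sim\log D$.
\end{proof}

\begin{prop}\label{prop:cost}
Uniformly for $\phi\in\SN$,
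\[E\ge\left(\frac{\ell^2}{2\pi}-o(1)\right)\frac{\log N}N.\]
\end{prop}

\begin{proof}
It suffices to treat a sequence of functions $\phi\in\SN$, with $N\to\infty$, along which $E=O((\log N)/N)$.

\textbf{Convergence off the slit.} The Taylor coefficients of $v$ satisfy $\pi\sum j|v_j|^2\le E$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:vsmall}
|v(w)|^2\le\frac E\pi\log\frac1{1-|w|^2}\le\frac E\pi\log N=o(1)\qquad(|w|\le1-1/N).
\end{equation}
Thus $Z\circ\Lambda^{-1}$ tends to the identity locally uniformly on $\mathcal C\setminus\Gamma$. By Rouch\'e's theorem, so does its inverse. By \eqref{eq:data}, $G\to G_\infty$ and $G'\to G_\infty'$ locally uniformly on $\mathcal C\setminus\Gamma$.

\textbf{Lower bound for the layer.} Let $J\subset\Gamma$ be the union of two compact segments avoiding the endpoints and the midpoint. By Lemma \ref{lem:slit}, the jump of $G_\infty$ across $J$ has modulus at least $3c$, for some $c>0$. Choose $0<\eta_0<1$ so that the closed $2\eta_0$-neighborhood $Y$ of $J$ avoids the endpoints of $\Gamma$. By compactness there is $c_0>0$ such that
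\[|\Lambda'(w)|\ge c_0\qquad\text{whenever }|w|\le1\text{ and }\Lambda(w)\in Y.\]
Put $T=2c_0^{-1}\max_{\overline\D}|\chi'|$, so that $|G_\infty'|\le T/2$ on $Y\setminus\Gamma$. Choose $0<\eta\le\eta_0$ with $2\eta T\le c$. Let $R$ be the union of the segments of length $2\eta$ perpendicular to $\Gamma$ and centered on $J$. None of these choices depends on $N$.

At the two ends of such a segment, the values of $G_\infty$ differ by at least $3c-\eta T\ge5c/2$. For large $N$, therefore, the values of $G$ there differ by at least $2c\ge2\eta T+c$, and $|G'|\le T$ at both ends. The integral of $|G'|$ over the segment is at least this difference, and it is infinite if the segment meets a pole. So, after a rotation of coordinates, Lemma \ref{lem:layer} applies to $H=G'$ with $D=4N$. The set $X=\{\zeta\in R:|G'(\zeta)|>T\}$ satisfies
\begin{equation}\label{eq:Xlow}
\area X\ge\left(\frac{|J|^2}{2\pi}-o(1)\right)\frac{\log N}N.
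\end{equation}

\textbf{Upper bound for the layer.} The set $X$ is covered by $\mathcal C\setminus Z(\D')$, $Z(U_1)$ and $Z(U_2)$, where
\[U_1=\{w\in\D':|w|\le1-1/N,\ Z(w)\in X\},\qquad U_2=\{1-1/N<|w|<1\}.\]
Let $w\in U_1$. For large $N$, \eqref{eq:vsmall} gives $\Lambda(w)\in Y$, so $|\Lambda'(w)|\ge c_0$. Also $|Z'(w)|=|\chi'(w)|/|G'(Z(w))|<c_0/2$. Hence $|Z'(w)|\le|v'(w)|$, and
\[\area Z(U_1)\le\iint_{U_1}|v'|^2.\]
The annulus $U_2$ has area $O(1/N)$, and $\Lambda'$ is bounded on it. Hence
\[\area Z(U_2)=\iint_{U_2}|\Lambda'+v'|^2\le\iint_{U_2}|v'|^2+O\big(\sqrt{E/N}+1/N\big).\]
Adding the three contributions gives $\area X\le E+O(\sqrt{\log N}/N)$. Compare this with \eqref{eq:Xlow}, and then let $|J|\to\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SN}]
Lemma \ref{lem:area} and Proposition \ref{prop:cost} give
\[\nu\log\frac{(1+\nu s)^2|\phi(s)|}s\ge\left(\frac{\ell^2}{8\pi^2}-o(1)\right)\frac{\log N}N.\]
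The number $\ell^2/(8\pi^2)$ is $\alpha(s)$ for $\nu=1$ and $\beta(s)$ for $\nu=-1$. This proves the two inequalities.

For the last assertion, let $z_0$ be a point of $\partial\phi(\D)$ nearest to $0$, and put $r(x)=|\phi^{-1}(xz_0)|$ for $0<x<1$. By Theorem \ref{thm:koebe},
\[\frac{d\log r}{d\log x}\le\frac{1+r}{1-r}=\frac{k(r)}{rk'(r)}.\]
So $x/k(r(x))$ is nondecreasing, and it tends to $4$ as $x\to1$. Choosing $x$ with $r(x)=s$, we find
\[4|z_0|\ge\frac{\min_{|t|=s}|\phi(t)|}{k(s)}\ge1+(\alpha(s)-o(1))\frac{\log N}N.\]
This holds for every fixed $s<1$, and $\alpha(s)\to\frac12$ as $s\to1$.
\end{proof}

\section{Matrices that Match the Bounds}\label{sec:examples}

\subsection{From Rational Functions to Matrices}

We first show that the modulus of a scalar rational function is a limit of scaled resolvent norms.

\begin{defn}
A rational function $f$ is \emph{separated} if there is $q<1$ such that $|f(\infty)|\le q$ and no component of $\{z\in\C:|f(z)|>q\}$ contains two distinct poles.
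\end{defn}

\begin{lem}\label{lem:realize}
Let $f$ be a separated rational function of degree $d$ with real coefficients and a pole at $0$. There are real $(d+2)\times(d+2)$ matrices $A_j$ and numbers $\delta_j>0$ with the following properties.
\begin{enumerate}
\item $A_j$ has one Jordan block at each pole of $f$, of size equal to the order of the pole, and two further simple real eigenvalues. All its eigenvalues are isolated at level $\delta_j$.
\item As $j\to\infty$, uniformly on bounded sets,
\[\delta_j\|(z-A_j)^{-1}\|=|f(z)|+o(1)(1+|f(z)|).\]
\item The norm of each Laurent coefficient of $\delta_j(z-A_j)^{-1}$ at $0$ tends to the modulus of the corresponding coefficient of $f$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $f_M(z)=f(z)M^2/(M^2-z^2)$ with $M$ large. Take $q<q'<q''<1$, and take $r$ such that $|f|\le q'$ for $|z|\ge r$. For large $M$, the part of $\{|f_M|>q''\}$ in $|z|\le r$ lies in $\{|f|>q'\}$, and so misses the circle $|z|=r$. The part outside this circle misses the imaginary axis, which separates the new poles $\pm M$. Thus no component of $\{|f_M|>q''\}$ contains two distinct poles.

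Let $A_0$ be the companion matrix of the denominator of $f_M$ in lowest terms. The standard companion realization gives real unit vectors $x,y$ and $\omega>0$ with
\[f_M(z)=\omega\,y^T(z-A_0)^{-1}x.\]
Since $f_M(z)=O(z^{-2})$ at infinity, $y^Tx=0$. For $a>0$ define
\[V=I+(a-1)yy^T+(a^{-1}-1)xx^T,\qquad A=VA_0V^{-1},\qquad\delta=\omega/a^2.\]
As $a\to\infty$ we have $V/a\to yy^T$ and $V^{-1}/a\to xx^T$. Therefore
\[\big\|\delta(z-A)^{-1}-f_M(z)\,yx^T\big\|\le o(1)\,\|(z-A_0)^{-1}\|\le o(1)\,(1+|f_M(z)|),\]
uniformly in $z\in\C$. The last step holds because $(z-A_0)^{-1}$ and $f_M$ have the same poles with the same orders.

For large $a$ it follows that $\sigma_\delta(A)\subseteq\{|f_M|>q''\}$, which proves (1). Now let $M\to\infty$, with $a$ growing sufficiently fast. Since $f_M/f\to1$ uniformly on bounded sets, we get (2), and Cauchy's formula gives (3).
\end{proof}

For the eigenvalue $0$ of $A_j$ and all large $j$, property (2) implies
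\begin{equation}\label{eq:transfer}
\begin{aligned}
r_{\min}(s\delta_j)&\le|z|&&\text{if }|f(z)|<1/s,\\
r_{\max}(s\delta_j)&\ge|z|&&\text{if }|f|>1/s\text{ on a path from }0\text{ to }z.
\end{aligned}
\end{equation}
We may also increase the dimension by taking a direct sum with a real diagonal matrix whose entries are large and far apart. This changes neither the component of $0$ nor the isolation of the eigenvalues.

\subsection{The Rational Functions}

We will join the two branches of $k^{-1}$ across the slit $[\frac14,\infty)$ by a row of poles, using a high power of a Blaschke product as a switch. A switch of this kind underlies Newman's approximation of $|x|$ \cite{Newman}. To reach the sharp constant we must also choose the density of the poles, and correct for the varying width of the layer around them. The next lemma prepares both choices. We write $\langle\cdot\rangle$ for the mean over $\partial\D$.

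\begin{lem}\label{lem:bp}
Let $W(\theta)\ge0$ be continuous, even and $2\pi$-periodic, and let $\gamma>0$. There are a finite Blaschke product $b$ of some degree $m$, with $b(0)=0$, and a polynomial $p$, both with real coefficients, such that
\begin{equation}\label{eq:bp}
\Re p>m/|b'|\quad\text{on }\partial\D
\end{equation}
and $\langle W^2\Re p\rangle\le\langle W\rangle^2+\gamma$.
\end{lem}

\begin{proof}
For small $\gamma'>0$, the function $W_0=(W+\gamma')/\langle W+\gamma'\rangle$ is positive and even, has mean one, and satisfies $\langle W^2/W_0\rangle<\langle W\rangle^2+\gamma$.

On $\partial\D$, the function $|b'|/m$ is the average of the Poisson kernels of the zeros of $b$. Approximate $W_0$ uniformly by its Poisson integral at a radius $r$ near $1$. Then approximate the measure $W_0\,d\theta/2\pi$ weakly by uniform measures on finite sets $\{\pm\theta_j\}$. Taking as zeros the points $re^{\pm i\theta_j}$ and $0$, we can make $|b'|/m$ uniformly as close to $W_0$ as we like. Finally, choose for $\Re p$ a cosine polynomial slightly larger than the even function $m/|b'|$.
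\end{proof}

Fix such $b$ and $p$. For a large even integer $L$, put
\[h=\frac{\log L}{mL},\qquad\Theta=b^L,\qquad Q(\tau)=\frac{1-hp(\tau)}\tau,\]
and define $f$ by
\begin{equation}\label{eq:f}
f(k(\tau))=\frac{Q(\tau)+\Theta(\tau)Q(1/\tau)}{1+\Theta(\tau)}.
\end{equation}
Since $\Theta(1/\tau)=1/\Theta(\tau)$, the right side is invariant under $\tau\mapsto1/\tau$. So \eqref{eq:f} does define a rational function $f$, with real coefficients.

\begin{lem}\label{lem:f}
For large $L$, the function $f$ is separated and has degree at most $1+mL/2$. Its poles are real and simple, and one of them is $0$, with residue $c=1-hp(0)$. Locally uniformly in $\D$,
\begin{equation}\label{eq:fexp}
\tau f(k(\tau))=1-hp(\tau)+O(h^2).
\end{equation}
\end{lem}

\begin{proof}
For $L>\deg p$, both $\Theta(\tau)$ and $\Theta(\tau)Q(1/\tau)$ are holomorphic in $\D$ and vanish at $0$. On compact subsets of $\D$ they are exponentially small in $L$. This gives \eqref{eq:fexp} and the residue.

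Apart from $\tau=0,\infty$, poles of \eqref{eq:f} can occur only at the $mL$ simple roots of $\Theta=-1$. These lie on $\partial\D$ and differ from $\pm1$, because $\Theta(\pm1)=1$. The map $k$ sends them in pairs to $(\frac14,\infty)$. This proves the statements about the poles and the degree.

It remains to prove separation. As $L\to\infty$, the set $\mathcal A=\{1/L\le|\Theta|\le L\}$ shrinks to $\partial\D$. Uniformly for $\tau=re^{i\theta}\in\mathcal A$ we have $\log|b(\tau)|=(|b'(e^{i\theta})|+o(1))\log r$, and therefore
\[\log|Q(\tau)|\le h\left(\frac m{|b'(e^{i\theta})|}-\Re p(e^{i\theta})+o(1)\right)\le-c_1h,\]
with $c_1>0$ independent of $L$, by \eqref{eq:bp}. The same bound holds for $Q(1/\tau)$, since $\mathcal A$ is invariant under $\tau\mapsto1/\tau$.

Let $\Delta$ be the slit annulus $\{1/L<|\xi|<L\}\setminus(0,\infty)$. On $\partial\Delta$ we have $(1+|\xi|)/|1+\xi|\le(L+1)/(L-1)$. Hence
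\[|f(k(\tau))|\le q:=e^{-c_1h}\,\frac{L+1}{L-1}\qquad\text{whenever }\Theta(\tau)\in\partial\Delta.\]
Because $Lh\to\infty$, we have $q<1$ for large $L$. Taking $\tau=\pm1$ shows that $|f|\le q$ at $\frac14$ and at $\infty$, the two critical values of $k$.

The critical points of $\Theta$ lie in a fixed finite set off $\partial\D$, so for large $L$ the simply connected domain $\Delta$ contains no critical value of $\Theta$. Each component of $\Theta^{-1}(\Delta)$ thus contains exactly one root of $\Theta=-1$, and contains neither $0$ nor $\infty$. A path in $\{|f|>q\}$ that starts at a nonzero pole lifts through $k$ to a path that stays in one such component. It therefore reaches no other pole.
\end{proof}

\subsection{Completion of the Proof of Theorem \ref{thm:main}}\label{sub:complete}

Given $b$, $p$ and a large $N$, let $L$ be the largest even integer with $mL/2+3\le N$. Then
\begin{equation}\label{eq:h}
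h=(1+o(1))\frac{\log N}{2N}.
\end{equation}
Lemmas \ref{lem:realize} and \ref{lem:f} provide real $N\times N$ matrices $A_j$ with distinct real eigenvalues, all isolated at level $\delta_j$. The condition number of the eigenvalue $0$ satisfies $\kappa\delta_j\to c$.

\textbf{Case 1: $0<s<1$.} Let $t=s$ for the inner radius and $t=-s$ for the outer radius. Choose $b$ and $p$ by applying Lemma \ref{lem:bp} to
\[W(\theta)=\frac{2\sqrt s\,|\sin(\theta/2)|}{|e^{i\theta}-t|}.\]
The substitution $x=\cos(\theta/2)$ gives
\[\langle W\rangle=\frac1{2\pi}\int_{-1}^1\frac{4\sqrt s\,dx}{\sqrt{(1+t)^2-4tx^2}}=
\begin{cases}\frac4\pi\arctan\sqrt s,&t=s,\\[2pt]\frac4\pi\artanh\sqrt s,&t=-s.\end{cases}\]
So $\langle W\rangle^2$ is $2\alpha(s)$ or $2\beta(s)$, respectively.

Fix $s<s'<1$. By \eqref{eq:fexp}, for large $L$ the map $\tau\mapsto1/f(k(\tau))$ has a holomorphic inverse on $|\xi|<s'$, of the form $\xi(1-hp(\xi)+O(h^2))$. Applying $k$ to this inverse gives a holomorphic function $\Phi$ with $\Phi(0)=0$ and $f(\Phi(\xi))=1/\xi$. Apply \eqref{eq:transfer} to the points $\Phi(\xi)$, with $\xi\downarrow s$ for the inner radius and $\xi\downarrow-s$ for the outer radius. We obtain, respectively,
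\begin{equation}\label{eq:Phi}
m_N(s)\le\frac{|\Phi(s)|}{cs},\qquad M_N(s)\ge\frac{|\Phi(-s)|}{cs}.
\end{equation}

Since $tk'(t)/k(t)=(1-t)/(1+t)$,
\[\frac{\Phi(t)}{c\,k(t)}=1+h\left(p(0)-\frac{1-t}{1+t}\,p(t)\right)+O(h^2).\]
By Poisson's formula, the coefficient of $h$ is
\[\left\langle\left(1-\frac{(1-t)^2}{|e^{i\theta}-t|^2}\right)\Re p\right\rangle=\frac ts\,\langle W^2\Re p\rangle.\]
Together with \eqref{eq:h} and \eqref{eq:Phi}, this gives
\begin{align*}
(1+s)^2m_N(s)&\le1+\big(\alpha(s)+\tfrac\gamma2+o(1)\big)\frac{\log N}N,\\
(1-s)^2M_N(s)&\ge1-\big(\beta(s)+\tfrac\gamma2+o(1)\big)\frac{\log N}N.
\end{align*}

\textbf{Case 2: $s=1$.} Take $b(\tau)=\tau$ and $p\equiv1+\gamma$, which satisfy \eqref{eq:bp}. The numerator in \eqref{eq:f} does not vanish at $\tau=e^{i\pi/L}$. So
\[\mu=k(e^{i\pi/L})=\frac1{4\cos^2(\pi/2L)}\]
is a pole of $f$, and hence an eigenvalue of each $A_j$. It lies outside $\sigma_{\delta_j}(A_j)\restriction_0$. Therefore
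\begin{equation}\label{eq:mu}
m_N(1)\le\frac\mu c=\frac14\left(1+\Big(\frac{1+\gamma}2+o(1)\Big)\frac{\log N}N\right).
\end{equation}

In both cases $\gamma>0$ is arbitrary, so these examples match the bounds of Section \ref{sec:bounds}. This proves Theorem \ref{thm:main}. By \eqref{eq:reduce}, it also shows that the constants in Theorem \ref{thm:SN} are best possible. \qed

\section{Special Cases and Extensions}\label{sec:cases}

\subsection{The Distance to Defectivity}

Suppose that $A$ has $N$ distinct eigenvalues. The disks $B(\lambda_j,\kappa_j\epsilon)$ of Theorem \ref{thm:disks} first touch at
\[\epsilon_0(A)=\min_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\kappa_i+\kappa_j}.\]
This number is used as an estimate of $d(A)$; see for instance \cite{NR}. We can now say by how much it can fall short.

\begin{cor}
Over all $N\times N$ matrices with distinct eigenvalues, as $N\to\infty$,
\[\sup\frac{d(A)}{\epsilon_0(A)}=4-(2+o(1))\frac{\log N}N.\]
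\end{cor}

\begin{proof}
If $\delta<d(A)$, then by Theorem \ref{thm:AB} the disks $B(\lambda_j,m_N(1)\kappa_j\delta)$ lie in different components of $\sigma_\delta(A)$. They are therefore disjoint, and $d(A)\le\epsilon_0(A)/m_N(1)$.

Conversely, the matrices of Case 2 above satisfy $d(A_j)\ge\delta_j$ and $\epsilon_0(A_j)\le\mu/\kappa$. So the supremum is at least $c/\mu$. Now use \eqref{eq:inner} and \eqref{eq:mu}.
\end{proof}

\subsection{The Reduced Resolvent}

At a semisimple eigenvalue, write
\[(z-A)^{-1}=\frac P{z-\lambda}+S+O(z-\lambda).\]
The norm of $S$ is governed by a degree $N$ form of Bieberbach's inequality $|a_2|\le2$, where $a_2=\phi''(0)/2$.

\begin{prop}
The supremum of $\delta\|S\|$ over the triples $(A,\lambda,\delta)$ of Section \ref{sec:main}, and the supremum of $|a_2|$ over $\SN$, are both
\[2-\left(\frac8{\pi^2}+o(1)\right)\frac{\log N}N\qquad(N\to\infty).\]
\end{prop}

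\begin{proof}
The function $\phi_{x,y}$ of Proposition \ref{prop:union} has $a_2=\delta y^*Sx$, and the pairs with $y^*Px\ne0$ are dense. So the first supremum is at most the second.

\textbf{Upper bound.} Rotate $\phi\in\SN$ so that $a_2\le0$. In Section \ref{sec:bounds}, replace $\mathcal C$ by $\C$ and $\D'$ by $\D\setminus\{0\}$, and take
\[\chi(w)=w^2,\quad\Lambda(w)=w^{-1}+w,\quad Z(w)=\phi(w^2)^{-1/2},\quad G(\zeta)=g(\zeta^{-2}),\]
with $v=Z-\Lambda$. The conclusions of Lemma \ref{lem:slit} hold with $\Gamma=[-2,2]$ and $\ell=4$. The map $Z$ is injective, the relations \eqref{eq:data} hold, and $G'$ has degree at most $4N$. These facts and the definition \eqref{eq:E} are all that the proof of Proposition \ref{prop:cost} uses. Hence $E\ge(8/\pi-o(1))(\log N)/N$.

Write $Z=w^{-1}+\sum_{j\ge1}u_jw^j$, where $u_1=|a_2|/2$. By Green's formula,
\[E=\pi\Big(1-\sum j|u_j|^2\Big)+\pi\Big(\sum j|u_j|^2-2u_1+1\Big)=\pi(2-|a_2|).\]

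\textbf{Lower bound.} Use the matrices of Section \ref{sub:complete}, with $b$ and $p$ chosen for $W=2|\sin(\theta/2)|$. Here $\langle W\rangle=4/\pi$. By \eqref{eq:fexp} and the identity $1/k(\tau)=\tau^{-1}+2+\tau$, the constant Laurent coefficient of $f$ at $0$ is
\[-2+h\big(2p(0)-p'(0)\big)+O(h^2)=-2+h\langle W^2\Re p\rangle+O(h^2).\]
Now apply Lemma \ref{lem:realize}(3), Lemma \ref{lem:bp} and \eqref{eq:h}.
\end{proof}

\subsection{Finite Rank Operators}

Formulas \eqref{eq:inner} and \eqref{eq:outer} remain true for Hilbert space operators of rank at most $N$, at simple poles of the resolvent. Indeed, factor $A=UV$ through $\C^N$. Then
\[(z-A)^{-1}=z^{-1}\big(I+U(z-VU)^{-1}V\big).\]
The functions $f$ in the proof of Proposition \ref{prop:union} thus have degree at most $N+1$, so Theorem \ref{thm:SN} applies with $N+1$ in place of $N$. The examples of Section \ref{sec:examples} have rank at most $N$.

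\subsection{Jordan Blocks}

Theorem \ref{thm:disks} also covers defective eigenvalues. There, isolation gives no control at all in terms of the asymptotic radius. The cause is a hole near the eigenvalue, as in Demmel's example \cite{Demmel}.

\begin{prop}
Fix $n\ge2$, $0<s\le1$ and $\gamma>0$. There is a real $(n+2)\times(n+2)$ matrix whose eigenvalue $0$ has a single Jordan block, of size $n$, and is isolated at some level $\delta$, such that for $\epsilon=s\delta$,
\[r_{\min}(\epsilon)<\gamma\,(C\epsilon)^{1/n}\qquad\text{and}\qquad r_{\max}(\epsilon)>\gamma^{-1}(C\epsilon)^{1/n}.\]
\end{prop}

\begin{proof}
For $a>0$, the function $f(z)=(z-a)/z^n$ is separated, and the matrices of Lemma \ref{lem:realize} satisfy $C\delta_j\to a$. We have $f(a)=0$, and $|f|>1/s$ on $[-s^{1/(n-1)},0]$. By \eqref{eq:transfer}, $r_{\min}\le a$ and $r_{\max}\ge s^{1/(n-1)}$ for large $j$, while $(C\epsilon)^{1/n}\to(as)^{1/n}$. It remains to take $a$ small.
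\end{proof}

\begin{openqs}
Our estimates are for fixed $s$. It would be interesting to describe $M_N(s)$ when $s\to1$ together with $N\to\infty$, and to decide whether the errors $o((\log N)/N)$ in Theorem \ref{thm:main} are $O(1/N)$. One may also restrict attention to the bidiagonal matrices studied in \cite{GMMSW}. The nonzero entries of their resolvents are reciprocals of polynomials, and the examples above are not of this form. What is the sharp dependence on $N$ in that class?
\end{openqs}

\end{document}
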